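# Deep Boosting with an Optimal Number of Weak Learner Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many calls to the weak learners are needed to build a multi-class ensemble from $p$ families of base classifiers, each with its own learner. AdaBoost and DeepBoost consult every family at each of their $n$ rounds, which takes $pn$ calls. We give a simple randomized algorithm that reaches the same margin, up to a constant factor, with $O(n+pn^{1/3})$ calls. More finely, the factor $n^{1/3}$ can be replaced by an explicit function of the mixture weights of the target ensemble, which the algorithm need not know. When calls have unequal costs, the leading term is governed by the mixture-weighted average of the square roots of the costs. We prove matching lower bounds. The algorithm also minimizes smooth DeepBoost objectives. After $K\le\sqrt p$ passes over the families its error is of order $1/K^3$, compared with $1/K$ for greedy coordinate descent and $1/K^2$ for accelerated coordinate descent.

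## 1 Introduction

A boosting algorithm spends most of its time searching for base classifiers. The base set is usually a union of families $H_1,\ldots,H_p$ that are searched separately: stumps on each feature, trees of each size, or models of different kinds. Suppose that some convex ensemble has margin $\rho$ on $m$ examples with $c$ classes. Then AdaBoost [Freund and Schapire, 1997] and AdaBoost.MR [Schapire and Singer, 1999] fit the sample in about $n=\log(mc)/\rho^2$ rounds. This number cannot be reduced in general [Freund, 1995, Klein and Young, 2015]. Each round searches every family, so the total is $pn$ calls.

Cortes, Mohri, and Syed [2014] and Kuznetsov, Mohri, and Syed [2014] showed that the statistical price of a family is proportional to the mixture weight it receives. Their DeepBoost algorithms have no such property computationally. The deepest trees are grown at every round, even if they end up with no weight. We ask whether the cost of training can also be governed by the mixture weights. The difficulty is that a family is only seen to be useful by calling its learner. Moreover, the useful families change between rounds, and no family need satisfy a weak learning condition alone.

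Two lines of earlier work bear on this question. The first samples the families. Lu and Mazumder [2020] analyze sampling from a fixed distribution, which can multiply the number of rounds by $p$. Busa-Fekete and Kégl [2010] choose the family with an adversarial bandit algorithm, with a guarantee of higher polynomial order in $p$ and $1/\rho$. Glasmachers and Dogan [2013] adapt the frequency of each coordinate to its past progress, a heuristic close in spirit to our algorithm.

The second line concerns the dual problem of minimizing the maximum of $p$ convex functions. On a Euclidean ball, accuracy $\epsilon$ takes $p\epsilon^{-2/3}+\epsilon^{-2}$ queries, up to logarithmic factors [Carmon et al., 2021, Asi et al., 2021]. Carmon et al. [2024] carried the method to the simplex. The worst-case exponent in our bound first appeared in these works. Their algorithms rely on accelerated proximal iterations and on function values, which correspond to exact learners. Ours uses no momentum, accepts learners that are accurate only up to a constant factor, and loses no logarithm. Its guarantee also depends on the mixture weights and on the costs, and can be polynomially smaller than the worst case.

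In Section 2, we state our guarantees for finding a large-margin ensemble. In Section 3, we describe the algorithm and apply it to regularized objectives. In Section 4, we give the lower bounds. The proofs are in the appendices.

## 2 Mixture-dependent cost guarantees for convex ensembles

Fix a sample $((x_1,y_1),\ldots,(x_m,y_m))$ with labels in $\mathcal Y=\{1,\ldots,c\}$. Let $L=\log(m(c-1))$ and assume $L\ge1$. The families $H_1,\ldots,H_p$ consist of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$ and are treated as disjoint. For $y\ne y_i$, write $\mathsf h(i,y)=h(x_i,y_i)-h(x_i,y)$.

An ensemble is a finite sum $f=\sum_h\alpha_hh$ with $\boldsymbol\alpha\ge0$. Its *mixture weights* are $A_k=\sum_{h\in H_k}\alpha_h$, and it is convex if they sum to one. It has margin $\rho$ if $\mathsf f(i,y)\ge\rho$ for all $i$ and all $y\ne y_i$.

The *edge* of $h$ under a distribution $\mathcal D$ on pairs $(i,y)$ is $\mathrm E_{\mathcal D}[\mathsf h]$. Given $\mathcal D$, learner $k$ returns a member of $H_k$ whose edge is at least $\kappa$ times the best edge in $H_k$, whenever the latter is positive. Here $\kappa\in(0,1]$, and the learner is *exact* if $\kappa=1$. A *pass* means $p$ calls. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

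The number of passes is governed by the following quantity. For $\mathbf A\ge0$ with $\|\mathbf A\|_1\le1$ and $n\ge1$, let

$$B(\mathbf A,n)=\min\Big\{b\in\{1,2,\ldots\}:\ \sum_{k=1}^p\min(b,\,nA_k^2)\le b^2\Big\}.\tag{1}$$

Once the inequality in (1) holds, it holds for every larger $b$. Each nonzero term is at most $b$, at most $nA_k^2$, and at most $\sqrt{bn}\,A_k$. Hence, for $\mathbf A\neq0$,

$$B(\mathbf A,n)\le\min\Big(\|\mathbf A\|_0,\ \big\lceil\sqrt n\,\|\mathbf A\|_2\big\rceil,\ \big\lceil n^{1/3}\big\rceil\Big).\tag{2}$$

**Theorem 1.** *Assume that some convex ensemble with mixture weights $\mathbf A$ has margin $\rho>0$, and let $n=L/(\kappa\rho)^2$. There is a randomized algorithm, given $\rho$ and $\kappa$ but not $\mathbf A$, that returns a convex ensemble with margin $\kappa\rho/2$. Its expected number of calls is*

$$O\big(n+p\,B(\mathbf A,n)\big)\ \le\ O\big(n+p\,n^{1/3}\big).$$

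The whole run thus costs no more than $O(n^{1/3}+n/p)$ rounds of AdaBoost. If $\mathbf A$ is uniform on $r$ families, then $B=\min(r,\lceil\sqrt{n/r}\rceil)$. Few passes are needed when the mixture is concentrated, and also when it is widely spread. The number of classes enters only through $L$.

Suppose now that a call to learner $k$ has a cost $q_k>0$.

**Theorem 2.** *Under the same assumption, let $\gamma_1,\ldots,\gamma_p>0$ satisfy $\sum_k\gamma_kA_k\le\kappa\rho/2$, and let $n_k=L/\gamma_k^2$. There is a randomized algorithm, given the $\gamma_k$, that returns a convex ensemble with some mixture weights $\widehat{\mathbf A}$ and margin $\sum_k\gamma_k\widehat A_k$. Its expected cost is*

$$O\Big(\max_kq_kn_k+\sum_{k:\gamma_k<1}q_kn_k^{1/3}\Big).$$

In particular, given any bound

$$\Gamma\ \ge\ \frac{L}{(\kappa\rho)^2}\Big(\sum_kA_k\sqrt{q_k}\Big)^2,$$

we may take $\gamma_k=\frac12\sqrt{Lq_k/\Gamma}$. The cost is then $O(\Gamma+\Gamma^{1/3}\sum_{k:q_k<4\Gamma}q_k^{2/3})$. If $q_{k+1}\ge2q_k$ for all $k$, this is $O(\Gamma)$, however many families there are and however expensive the last one is.

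This is a computational counterpart of the learning bound of Kuznetsov et al. [2014]. Their complexity term is proportional to $\sum_kA_kr_k/\rho$, where $r_k$ bounds the Rademacher complexity of the $k$th family. Take $\gamma_k$ proportional to $r_k$, with equality in the condition of Theorem 2. The complexity term of the output is then at most $2/\kappa$ times that of the target. For trees with $2^k$ nodes, $r_k$ grows as $2^{k/2}$. If the cost of a call is proportional to the tree size, the two choices of $\gamma_k$ agree, and one weighted average controls both generalization and training cost.

## 3 Algorithms

### 3.1 Optimization problem

We consider objectives of the form

$$F(\boldsymbol\alpha)=\mathcal L(\boldsymbol\alpha)+\sum_{k=1}^p\Lambda_k\sum_{h\in H_k}\alpha_h,\qquad\boldsymbol\alpha\ge0,$$

where $\Lambda_k\ge0$ and $\mathcal L$ is a convex differentiable function of the numbers $\mathsf f(i,y)$ with negative partial derivatives. Then $e_{\boldsymbol\alpha}(h)=-\partial\mathcal L(\boldsymbol\alpha)/\partial\alpha_h$ is the edge of $h$ under a distribution $\mathcal D_{\boldsymbol\alpha}$, times a positive factor independent of $h$. With $\mathbf e_h$ the unit vector of coordinate $h$, we assume that

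$$\mathcal L(\boldsymbol\alpha+\eta\mathbf e_h)\le\mathcal L(\boldsymbol\alpha)-\eta\,e_{\boldsymbol\alpha}(h)+\eta^2/2\qquad\text{for all }\eta\ge0.\tag{3}$$

Two examples are

$$\mathcal L_{\exp}=\log\sum_{i=1}^m\sum_{y\ne y_i}e^{-\mathsf f(i,y)},\qquad\mathcal L_{\log}=\frac1m\sum_{i=1}^m\log\Big(1+\sum_{y\ne y_i}e^{1-\mathsf f(i,y)}\Big).$$

The second gives the logistic objective $F_{\text{compsum}}$ of Kuznetsov et al. [2014]. In both cases the second derivative along $\mathbf e_h$ is a variance, or an average of variances, of variables in $[-1,1]$. Thus (3) holds for every $c$.

Let $h_k$ be the answer that learner $k$ would give on $\mathcal D_{\boldsymbol\alpha}$. Its *gain* is

$$g_k(\boldsymbol\alpha)=\max\big(0,\ e_{\boldsymbol\alpha}(h_k)-\Lambda_k\big).$$

By (3), a step of length $g_k$ along $h_k$ lowers $F$ by at least $g_k^2/2$. By the assumption on the learners,

$$g_k(\boldsymbol\alpha)\ge\kappa\,e_{\boldsymbol\alpha}(h)-\Lambda_k\qquad\text{for all }h\in H_k.\tag{4}$$

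### 3.2 The CreditBoost algorithm

All our algorithms consist of repeated runs, called *epochs*, of the procedure in Figure 1. Its parameters are a goal $D>0$ for the decrease of $F$, thresholds $\gamma_k>0$, and base rates $b_k\ge1$.

```
CreditBoost(α, D, γ, b)
 1  v_k ← b_k for all k;  t ← 0;  P ← 0
 2  while t < 32 and P < D do
 3      Z ← Σ_k v_k²/b_k;  t ← t + 1/Z
 4      draw k with probability v_k²/(b_k Z)
 5      call learner k on D_α, obtaining h_k with gain g
 6      if g ≥ γ_k/16 then
 7          α ← α + g·e_{h_k}
 8          α ← sα, where s minimizes F(sα) over [0,1]
 9          P ← P + g²/2;  v_k ← v_k + g/γ_k
10      else v_k ← max(b_k, v_k − 1/16)
11  return α
```

Figure 1: Pseudocode of one epoch of CreditBoost. A call is a *success* if the test of line 6 holds, and a *failure* otherwise.

Each learner holds a credit $v_k$ and is called at a rate proportional to its square. It earns its normalized gain on a success and pays a fixed fee on a failure. The distribution changes only on successes, and $F$ never increases. Our upper bounds all follow from one lemma, proven in Appendix A.

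**Lemma 3.** *The expected cost of an epoch is at most $1024\,D\max_k(q_k/\gamma_k^2)+67\sum_kq_kb_k$. Furthermore, let $a_1,\ldots,a_p\ge0$ satisfy*

$$\sum_ka_k\gamma_k\le1\qquad\text{and}\qquad\sum_k\min\Big(\frac1{b_k},\frac{Da_k^2}{b_k^2}\Big)\le1.\tag{5}$$

*Call $\boldsymbol\alpha$ active if $\sum_ka_kg_k(\boldsymbol\alpha)\ge1$. Then, with probability at least $1/2$, the epoch lowers $F$ by at least $D$ or visits a point that is not active.*

The cube root comes from a dichotomy. If all normalized gains $g_k/\gamma_k$ are below $b_k$, the credits can track them and the calls concentrate on the useful learners. If one exceeds $b_k$, calling that learner at its base rate already lowers $F$ at a rate of order $b_k^3\gamma_k^2$. This suffices when $b_k^3=D/\gamma_k^2$.

### 3.3 Minimizing the DeepBoost objective

The next result needs no margin assumption.

**Theorem 4.** *Let $\boldsymbol\alpha^*\ge0$ have mixture weights $\mathbf A$, and let $F^*=\mathcal L(\boldsymbol\alpha^*)+\kappa^{-1}\sum_k\Lambda_kA_k$. Let $R\ge\|\mathbf A\|_1/\kappa$, $0<\epsilon\le R^2$, $n=R^2/\epsilon$, $\delta\in(0,1)$, and $b\ge B(\mathbf A/(\kappa R),n)$. There is an algorithm, given $R,\epsilon,\delta,b$, whose output satisfies $F(\boldsymbol\alpha)\le F^*+\epsilon$ with probability at least $1-\delta$. Its expected number of calls is*

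$$O\Big(\big(n+p\min\{n^{1/3},\ b\log^2(2n)\}\big)\log\tfrac2\delta\Big).$$

The choice $b=\lceil n^{1/3}\rceil$ is always allowed. For exact learners and fixed $\delta$, the error after $K$ passes is therefore

$$O\Big(\frac{R^2}{K^3}+\frac{R^2}{pK}\Big).$$

Greedy methods guarantee $O(R^2/K)$ [Zhang, 2003]. When each family is a single coordinate, a call evaluates one partial derivative, and accelerated coordinate descent has a rate of order $1/K^2$ [Nesterov, 2012, Fercoq and Richtárik, 2015]. For solutions bounded in $L_1$-norm and $K\ll p$, Theorem 4 improves on that rate, using only coordinate steps and the one-dimensional rescaling of line 8.

## 4 Lower bounds

The lower bounds hold already for two classes and exact learners. A *booster* is any randomized algorithm that calls the learners adaptively. It may use unlimited computation and may submit weights of either sign. It is *correct* on an instance if, with probability at least $1/2$, it outputs a linear combination of the hypotheses it received that has margin $\rho/4$ and coefficients of $L_1$-norm at most one. An instance *has margin $\rho$ and weights $\mathbf A$* if some convex ensemble does.

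**Theorem 5.** *There is an absolute constant $C$ for which the following holds. Let $\rho\in(0,1)$ and $(C\log(2p)/\rho)^C\le m\le e^{1/\rho}$. Let $n=L/\rho^2$ and let $\mathbf A$ be a probability vector.*

*(a) Let $\Gamma=n(\sum_kA_k\sqrt{q_k})^2$. Assume that $\tau_k=2\sqrt{Lq_k/\Gamma}$ lies in $[m^{-1/10},1/2]$ whenever $A_k>0$. On some instance with margin $\rho$ and weights $\mathbf A$, every correct booster has expected cost $\Omega(\Gamma)$.*

*(b) Assume that $B(\mathbf A,n)\ge C\log(mp)$. A booster that is correct on all instances with margin $\rho$ and weights a permutation of $\mathbf A$ makes $\Omega(n+pB(\mathbf A,n))$ calls in expectation on one of them.*

*(c) For any costs, a booster that is correct on all instances with margin $\rho$ has expected cost $\Omega(n\max_kq_k+n^{1/3}\sum_kq_k)$ on one of them.*

In this range of $m$, part (c) and Theorem 2 with $\gamma_k=\rho/2$ determine the worst-case cost up to a constant factor, for every cost vector. Part (b) shows that Theorem 1 is optimal for each individual profile of mixture weights that needs more than logarithmically many passes. Part (a) shows that the weighted average of square roots is unavoidable.

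It matters that each learner approximates the best edge in its own family. If we only know that some learner returns an edge $\rho$ on each distribution, then $\Omega(pn)$ calls are necessary (Appendix C.4).

## 5 Conclusion

We showed that the mixture weights of an ensemble govern the cost of training it. With $p$ learners, $n$ rounds of boosting can be replaced by $O(n+pB(\mathbf A,n))$ calls, where $B(\mathbf A,n)\le\lceil n^{1/3}\rceil$, and this is optimal under the conditions of Theorem 5. The exact complexity remains open when $B(\mathbf A,n)$ is below $C\log(mp)$. We have not optimized the constants or evaluated the algorithm experimentally.

## A Proof of Lemma 3

Write $\xi_k=g_k/\gamma_k$ for the normalized gain and $\lambda_k=v_k^2/b_k$ for the rate. We always have $\lambda_k\ge v_k\ge b_k\ge1$. In particular $Z\ge1$, so the final value of $t$ is less than $33$.

**Cost.** The last round costs at most $\sum_kq_kb_k$, and we set it aside. Let $E_k$ be the sum of $\xi_k^2$ over the other successes of learner $k$. Since $P<D$ before the last round, $\sum_k\gamma_k^2E_k<2D$.

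A success has $\xi_k\ge1/16$. So learner $k$ has at most $256E_k$ successes, and they earn a total credit of at most $16E_k$. Consequently at most $256E_k$ failures lower $v_k$ by the full $1/16$. These two kinds of calls cost at most

$$512\sum_kq_kE_k\le1024\,D\max_k(q_k/\gamma_k^2).$$

Every other failure occurs when $v_k<b_k+1/16$, and hence $\lambda_k\le2b_k$. In a given round, such a call to learner $k$ has conditional probability at most $2b_k/Z$. The numbers $1/Z$ sum to less than $33$, so the expected number of these calls is at most $66b_k$. This proves the cost bound.

The credits, and hence $Z$, are also bounded at the start of every round. The number of rounds is therefore bounded by a deterministic constant.

**Progress.** Let $\pi_k=a_k\gamma_k$ and $\omega_k=\min(1/b_k,\,Da_k^2/b_k^2)$. Let $\widetilde P$ be the sum of $\min(1,g^2/(2D))$ over the successes so far, and define

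$$V=\widetilde P+\sum_k(\pi_k+\omega_k)\Big(1-\frac{b_k}{v_k}\Big).$$

Initially $V=0$. The stopping rule gives $\widetilde P\le2$, so (5) gives $V\le4$ throughout.

Fix the state at the start of a round. Let $v_k'$ be the new credit if $k$ is drawn, and let $\Delta_k$ be $\lambda_k$ times the resulting change in $V$. The expected change in $V$ is $Z^{-1}\sum_k\Delta_k$, and

$$\Delta_k=(\pi_k+\omega_k)\frac{v_k(v_k'-v_k)}{v_k'}+1_{\xi_k\ge1/16}\ \lambda_k\min\Big(1,\frac{g_k^2}{2D}\Big).$$

We claim that

$$\Delta_k\ge\tfrac12\min(1,a_kg_k)-\tfrac18(\pi_k+\omega_k).\tag{6}$$

Note that $a_kg_k=\pi_k\xi_k$. There are three cases.

1. *Failure.* Here $0\le v_k-v_k'\le1/16$ and $v_k/v_k'\le17/16$, so $\Delta_k\ge-\frac{17}{256}(\pi_k+\omega_k)$. Since $\frac12a_kg_k\le\pi_k/32$, (6) follows.

2. *Success with $\xi_k\le b_k$.* Here $v_k\xi_k/(v_k+\xi_k)\ge\xi_k/2$, so $\Delta_k\ge a_kg_k/2$.

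3. *Success with $\xi_k>b_k$.* Here $v_k\xi_k/(v_k+\xi_k)\ge b_k/2$, so
$$\Delta_k\ge\frac{\omega_kb_k}2+b_k\min\Big(1,\frac{g_k^2}{2D}\Big).$$
If $\omega_k=1/b_k$ or $g_k^2\ge2D$, this is at least $1/2$. Otherwise it equals $\frac{Da_k^2}{2b_k}+\frac{b_kg_k^2}{2D}$, which is at least $a_kg_k$.

At an active point, $\sum_k\min(1,a_kg_k)\ge1$. Summing (6) and using (5) gives $\sum_k\Delta_k\ge1/4$.

Stop the process when the epoch ends or when the current point is not active. Up to that time, $V-t/4$ is a submartingale. At the stopping time we thus have $\mathrm E[t]\le4\,\mathrm E[V]\le16$, so $t<32$ with probability at least $1/2$. In that event, either the current point is not active or $P\ge D$. Since $F$ has decreased by at least $P$, the proof is complete. □

## B Proofs of the upper bounds

### B.1 Proofs of Theorems 1 and 2

Take $\mathcal L=\mathcal L_{\exp}$, $\Lambda_k=\gamma_k$ and $D=L$. Start from $\boldsymbol\alpha=0$, where $F=L$, and run epochs until $F\le0$. At that point $\boldsymbol\alpha\ne0$, and

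$$\min_{i,\,y\ne y_i}\mathsf f(i,y)\ge-\mathcal L_{\exp}(\boldsymbol\alpha)\ge\sum_k\gamma_k\sum_{h\in H_k}\alpha_h.$$

After normalization, the ensemble has margin $\sum_k\gamma_k\widehat A_k$.

Let $a_k=2A_k/(\kappa\rho)$. The condition $\sum_k\gamma_kA_k\le\kappa\rho/2$ is the first inequality of (5). For this loss, $e_{\boldsymbol\alpha}(h)$ is exactly the edge under $\mathcal D_{\boldsymbol\alpha}$. The target ensemble has edge at least $\rho$ under every distribution, so averaging (4) with its coefficients gives

$$\sum_kA_kg_k(\boldsymbol\alpha)\ge\kappa\rho-\sum_kA_k\gamma_k\ge\kappa\rho/2.$$

Thus every point is active. Any epoch satisfying the second inequality of (5) therefore ends the run with probability at least $1/2$, whatever happened before.

*Proof of Theorem 2.* Learners with $\gamma_k\ge1$ always have gain zero, and we discard them. For the others, set $b_k=n_k^{1/3}\ge1$. With $\pi_k=a_k\gamma_k$, we have $Da_k^2=b_k^3\pi_k^2$, so

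$$\min\big(1/b_k,\ Da_k^2/b_k^2\big)=\min\big(1/b_k,\ b_k\pi_k^2\big)\le\pi_k.$$

Hence (5) holds. The $j$th epoch is run with probability at most $2^{1-j}$, and Lemma 3 bounds its conditional expected cost. □

*Proof of Theorem 1.* Set $\gamma_k=\kappa\rho/2$ for all $k$, so that $D/\gamma_k^2=4n$ and $Da_k^2=4nA_k^2$. With a common base rate $b$, condition (5) holds as soon as $b\ge2B(\mathbf A,n)$.

At stage $j=0,1,\ldots$, run two epochs with $b=2^j\lceil n/p\rceil$. A stage makes $O(n+pb)=O(pb)$ calls in expectation. Let $j^*$ be the first stage with $b\ge2B(\mathbf A,n)$. At that stage, $pb=O(n+pB(\mathbf A,n))$. The bounds for the earlier stages form a geometric series. Stage $j^*+i$ has a bound $2^i$ times as large and is reached with probability at most $4^{-i}$. Summing proves the theorem. □

### B.2 Proof of Theorem 4

At $\boldsymbol\alpha=0$, and after each execution of line 8, the function $s\mapsto F(s\boldsymbol\alpha)$ is minimized over $[0,1]$ at $s=1$. Hence $\langle\nabla F(\boldsymbol\alpha),\boldsymbol\alpha\rangle\le0$. By the convexity of $\mathcal L$ and by (4),

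$$F(\boldsymbol\alpha)-F^*\le\sum_k\sum_{h\in H_k}\alpha_h^*\Big(e_{\boldsymbol\alpha}(h)-\frac{\Lambda_k}\kappa\Big)\le\frac1\kappa\sum_kA_kg_k(\boldsymbol\alpha).\tag{7}$$

First call every learner at $\boldsymbol\alpha=0$, and apply lines 7 and 8 with the largest gain $g$. By (7), afterwards $F-F^*\le Rg-g^2/2\le R^2/2$.

Then, for $i=\lfloor\log_2n\rfloor,\ldots,1,0$, run $i+\lceil\log_2(2/\delta)\rceil$ epochs with

$$D=2^i\epsilon,\qquad\gamma_k=D/R,\qquad b_k=\min\big(b,\lceil(2^{-i}n)^{1/3}\rceil\big).$$

Let $a_k=A_k/(\kappa D)$. Then $\sum_ka_k\gamma_k\le1$ and $Da_k^2=2^{-i}n\,(A_k/(\kappa R))^2$. Since $B$ is nondecreasing in its second argument, the assumption on $b$ and (2) give (5).

Suppose that $F-F^*\le2D$ at the start of stage $i$, as is the case at the first stage. By (7), a point that is not active has $F-F^*<D$. By Lemma 3, each epoch therefore achieves $F-F^*\le D$ with conditional probability at least $1/2$. The stage fails to do so with probability at most $2^{-i}\delta/2$, and these probabilities sum to at most $\delta$.

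An epoch of stage $i$ makes $O(2^{-i}n+p\min(b,(2^{-i}n)^{1/3}))$ calls in expectation. Summing over the epochs gives the stated bound. □

## C Proof of Theorem 5

Here $c=2$ and $L=\log m$. We identify a hypothesis with its vector of values $\mathsf h$ on the sample. Every $u\in[-1,1]^m$ arises in this way. A call submits some $w\in\mathbb R^m$ and receives a maximizer of $\langle w,u\rangle$ over the family.

Let $\zeta=\exp(-m^{1/4}/2)$. By taking $C$ large, we may assume that $m$ exceeds any given constant, and that $\log(2p)$ and $1/\rho$ are below any given positive power of $m$. In particular, $4m^{-1/8}<\rho/4$ and $\rho\le1/L\le1/4$.

### C.1 A distribution on which no edge remains

A *$\tau$-biased* vector has independent entries in $\{-1,1\}$ with mean $\tau$.

**Lemma 6.** *Let $z^1,\ldots,z^N$ be independent, where $z^j$ is $\tau_j$-biased, $0\le\tau_j\le1/2$ and $\sum_j\tau_j^2\le L/16$. With probability at least $1-2(N+1)\zeta$, there is a probability vector $\mu$ with $\|\mu\|_2\le2m^{-3/8}$ and $|\langle\mu,z^j\rangle|\le4m^{-1/8}$ for all $j$.*

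*Proof.* Let $W_i=\prod_j(1+\tau_jz_i^j)^{-1}$. Then $\mathrm E[W_i]=1$, $\mathrm E[W_iz_i^j]=0$, and

$$\mathrm E[W_i^2]=\prod_j(1-\tau_j^2)^{-1}\le m^{1/8}.$$

The truncation $W_i'=\min(W_i,m^{1/4})$ thus satisfies $\mathrm E[W_i-W_i']\le m^{-1/8}$. By Hoeffding's inequality, each of the averages $\frac1m\sum_iW_i'$ and $\frac1m\sum_iW_i'z_i^j$ is within $m^{-1/8}$ of its mean, except with probability $2\zeta$. The first is then at least $1/2$, and the others are at most $2m^{-1/8}$ in absolute value. Take $\mu$ proportional to $W'$. Its entries are at most $2m^{-3/4}$, which bounds its norm. □

If $|\langle\mu,u\rangle|\le4m^{-1/8}$ for every received $u$, then every allowed combination has an entry below $\rho/4$, and the booster fails.

### C.2 Proof of part (a)

This is a weighted form of the random construction of Freund [1995] and Klein and Young [2015]. If $A_k=0$, let $H_k=\{0\}$. Otherwise, let $H_k$ consist of $\lceil16\log(2pm)/\tau_k^2\rceil$ independent $\tau_k$-biased vectors. By Hoeffding's inequality, a given entry of their average is below $\tau_k/2$ with probability at most $(2pm)^{-2}$. With probability at least $3/4$, the mixture of these averages with weights $\mathbf A$ therefore has margin $\sum_kA_k\tau_k/2=\rho$.

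Calls of total cost at most $\Gamma/64$ return a set of vectors whose squared biases sum to at most $L/16$. Such a set has at most $Lm^{1/5}$ nonzero elements. The number of such sets is $\exp(O(m^{1/5}\log^2(2pm)))$. By a union bound, the conclusion of Lemma 6 holds for all of them with probability at least $3/4$.

Fix an instance with both properties. On it, a correct booster spends more than $\Gamma/64$ with probability at least $1/2$. □

With unit costs, $\tau_k=2\rho$, and part (a) gives the term $\Omega(n)$ of part (b). With $\mathbf A$ concentrated on the most expensive learner, it gives the term $\Omega(n\max_kq_k)$ of part (c).

### C.3 Proofs of parts (b) and (c)

For the remaining terms, we hide chains of hypotheses among the families. The idea of a chain whose links lie in random components is due to Carmon et al. [2021].

**Chains and decoys.** A *chain* of length $T$ and bias $\tau$ consists of the links

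$$u^j=(z^j-z^{j-1})/2,\qquad j=1,\ldots,T,$$

where $z^0=0$, $z^T=\tau\mathbf 1$, and $z^1,\ldots,z^{T-1}$ are independent $\tau$-biased vectors. The links sum to $(\tau/2)\mathbf 1$. Each link after the first has independent entries in $[-1,1]$ with mean zero. Distinct chains are independent.

Each link is placed in one family, independently of the vectors $z^j$. Every family also contains the *decoys*

$$U=\{u:\ \|u\|_\infty\le1,\ \|u\|_2\le m^{1/8}\}.$$

Ties are broken by a fixed rule that favors decoys.

By duality, every $w$ can be written as $w'+w''$ with $\max_{u\in U}\langle w,u\rangle=\|w'\|_1+m^{1/8}\|w''\|_2$. Suppose that $u$ has independent centered entries in $[-1,1]$. As in Montgomery-Smith [1990], Hoeffding's inequality applied to $\langle w'',u\rangle$ gives

$$\Pr\Big[\langle w,u\rangle>\max_{u'\in U}\langle w,u'\rangle\Big]\le\zeta.\tag{8}$$

**The ideal run.** We compare the real run with one in which links are released in order. When learner $k$ is called and the first unreleased link of a chain lies in $H_k$, that one link is released. The answer is the best vector among the decoys and the released links of $H_k$.

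Suppose that $j$ links of a chain were released before some call of the ideal run. Given the past and the placement, the vectors $z^{j+1},\ldots,z^{T-1}$ still have their original law. Hence (8) applies to each link of index at least $j+2$. Link $j+1$ is either outside the family called or is released at this call. The two runs can therefore be coupled so that they differ with probability at most $\zeta$ times the number of links times the number of calls to families that may hold a link.

In both constructions below, the biases are at most $1/2$, and the squared biases of all the random vectors $z^j$ sum to at most $L/16$. Within the budget considered, the numbers of links and of relevant calls are polynomial in $p$ and $1/\rho$. So, except with probability $1/10$, the two runs agree and Lemma 6 holds for all these vectors. Then every decoy, and every link that is not the last of its chain, satisfies $|\langle\mu,u\rangle|\le4m^{-1/8}$. The booster thus fails unless some chain is fully released.

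It remains to show that a chain is fully released within the budget with probability at most $1/10$. A correct booster then exceeds the budget with probability at least $3/10$ over the random instance, which gives the lower bound on some instance.

**Part (b).** Sort $A_1\ge\cdots\ge A_p$. Let $b=B(\mathbf A,n)$, which is at most $p$, and let $T=\lfloor b/32\rfloor$. The inequality in (1) fails at $b-1$, so

$$n\sum_{k>T}A_k^2>(b-1)^2-T(b-1)\ge b^2/4.$$

Let $r=\lfloor p/(2T)\rfloor$ and $\sigma^2=\sum_{\ell=1}^rA_{\ell T}^2$. The weights are nonincreasing and $\lfloor p/T\rfloor\le3r$, so

$$\sum_{k>T}A_k^2\le T\sum_{\ell=1}^{\lfloor p/T\rfloor}A_{\ell T}^2\le3T\sigma^2.$$

Hence $\sigma^2\ge b^2/(12Tn)$.

Use $r$ chains of length $T$, where chain $\ell$ has bias $\tau_\ell=2\rho A_{\ell T}/\sigma^2$. Place the $rT\le p/2$ links in distinct families, uniformly at random. We have

$$T\sum_\ell\tau_\ell^2=\frac{4T\rho^2}{\sigma^2}\le\frac{48T^2L}{b^2}\le\frac L{16}.$$

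Since $T\ge L$ for large $C$, this also gives $\tau_\ell\le1/2$.

Assign the weights $A_{(\ell-1)T+1},\ldots,A_{\ell T}$ to the families holding chain $\ell$, and the remaining weights to the other families. Put the coefficient $A_{\ell T}$ on each link of chain $\ell$, and all unused weight on the decoy $0$. The resulting ensemble equals $\sum_\ell A_{\ell T}(\tau_\ell/2)\mathbf 1=\rho\mathbf 1$, so the instance is admissible.

Let the budget be $Q=\lfloor pT/20\rfloor$ calls. Fix one chain, and condition on the booster's coins, all the vectors $z^j$, and the placement of the other chains. The fixed chain has at least $(p/2)^T$ equally likely placements. If it is fully released, the $T$ release times determine the whole ideal run, and hence the placement. The probability of full release is therefore at most

$$\binom QT\Big(\frac2p\Big)^T\le\Big(\frac e{10}\Big)^T\le e^{-T}.$$

A union bound over the chains gives $pe^{-T}\le1/10$. Since $Q=\Omega(pb)$, part (b) follows.

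**Part (c).** Use one chain with $T=\lfloor n^{1/3}/4\rfloor\ge1$ and $\tau=2\rho T$. The average of its links is $\rho\mathbf 1$. Moreover, $T\tau^2\le L/16$ and $\tau\le(\rho L)^{1/3}/2\le1/2$.

Let $I=\{k:q_k\ge\frac1{2p}\sum_jq_j\}$ and $\bar q=\sum_{k\in I}q_k$, so that $\bar q\ge\frac12\sum_kq_k$. Place each link independently, in family $k\in I$ with probability $q_k/\bar q$. Let the budget be $T\bar q/40$. It allows at most $pT$ calls to families in $I$.

Call a link *cheap* if it is released at a cost of at most $\bar q/20$, counted from the previous release or, for the first link, from the start. Until a link is released, the calls of the ideal run do not depend on its location. The families that can be called at that cost have total probability at most $1/20$, so each link is cheap with probability at most $1/20$. Full release within the budget requires at least $T/2$ cheap links. By Markov's inequality, this has probability at most $1/10$. □

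### C.4 Learners with only a joint guarantee

Take the family built in Appendix C.2 for a single learner of unit cost. A booster needs more than $n/64$ of its vectors. Give each vector an independent uniform owner among $p$ learners. On any distribution, the best vector has edge at least $\rho$. Let its owner return it, and let the other learners return $0$.

Each call is now a guess at the owner of one vector. While fewer than $p/2$ wrong guesses have been made for an unrevealed vector, a guess is right with probability at most $2/p$. In $Q$ calls, at most $2Q/p$ vectors receive $p/2$ guesses or more. So $Q$ calls reveal at most $4Q/p$ vectors in expectation, and Markov's inequality shows that $\Omega(pn)$ calls are needed.

## D Relationship with other algorithms

Sampling in proportion to squared credits, with a potential in the inverse credits, is adapted from the INF bandit strategy of Audibert and Bubeck [2009]. A bandit analysis alone pays for the largest possible reward. Case 3 in Appendix A avoids this by also charging large gains to the quadratic decrease of the objective. The rescaling of line 8 is a form of the relaxation used in greedy approximation [Zhang, 2003]. The square-root weighting of costs is familiar from multilevel Monte Carlo [Giles, 2008], where the allocation is computed from known or estimated variances.

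Alon et al. [2023] and Prairie and Tan [2026] reduce the number of calls to a single learner under structural assumptions, namely bounded VC-dimension of the base class or a closure property of the target class. Our upper bounds make no such assumption. Our lower bounds concern boosters that return large-margin linear combinations, and do not apply to more general aggregation rules.
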